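# Lower Bounds On Entrainment Plateaux In Driven Integrate-And-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a leaky integrate-and-fire neuron whose input is a positive, nonconstant trigonometric polynomial is entrained over an interval of mean currents at every rational firing ratio it attains. For a sinusoid of amplitude $E$ at most half the threshold, the $p/q$ plateau has width at least $cE^q$. The constant $c$ depends on $p/q$ and the frequency, but is positive for every frequency. For each fixed ratio and weak enough drive, the plateau carries one stable pattern and both edges have classical exponents. The proofs rest on transcendence theory. Two examples mark the limits of these results. An analytic change of order $E^q$ in the input can close a noninteger plateau. With a tuned refractory period, a weak, fast sinusoid can produce bistability, or a transition with exponents $\beta=\nu=3/4$.

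---

A neuron receiving a rhythmic current can lock to it, firing $q$ spikes in every $p$ cycles. Such a pattern is observable only if it survives small changes in the mean current. The range over which it survives cannot be taken for granted: for a perfect integrator with positive input, it is a single point.

In this letter we bound that range from below for the leaky integrate-and-fire (IF) model. The leak brings real exponentials into the equations for the spike times, and the rhythm brings imaginary ones. We show that the collapse of a locked state would force algebraic relations between the two which transcendence theory forbids.

The membrane potential obeys

$$\tau\frac{dv}{dt}=-(v-v_{eq})+RI+E\cos\omega t \tag{1}$$

and returns to $v_{eq}$ on reaching $v_{eq}+\Delta v$. Let $F$ be the map from one spike time to the next, $T_{ave}$ the mean interspike interval, and $T_{drv}=2\pi/\omega$. For $r=p/q>0$ in lowest terms, the values of $RI$ with $T_{ave}/T_{drv}=r$ form a plateau, whose width we call $W_r$.

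These plateaux have been studied for decades [1–3]. Engelbrecht and Mirollo [4] interpret their edges as phase transitions, which are either tangent, with exponents $\beta=\nu=\frac12$, or discontinuous, with logarithmic scaling. They state without proof that every rational plateau has positive width. They give a formula for $W_r$ only at integer $r$, and their exponent $\frac12$ presumes a generic tangency.

It is known that a plateau collapses only when $F^q$ is a translation [5,6], and Brette [6] excluded this for integer $r$ (see also [7]). For circle maps, Herman [5] excluded it when the map is entire and nonlinear, and it fails generically [5,8]. Arnold [9] obtained upper bounds of order $E^q$. Banerjee [10] showed that this order is exact for the standard and Blaschke families, using the multiplicity of parabolic points in complex dynamics. These arguments do not cover (1), whose firing map is defined by a relation that is multivalued in both directions in the complex domain. We establish the following.

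**(A)** *Replace $E\cos\omega t$ by any nonconstant real trigonometric polynomial in $\omega t$. Suppose that at some $RI$ the total input is always positive, the neuron fires, and $T_{ave}/T_{drv}=r$ is rational. Then $W_r>0$.*

**(B)** *For the sinusoid, fix a rational $r>0$ and put*

$$\varepsilon=\frac{E}{\Delta v\sqrt{1+\omega^2\tau^2}},\qquad k=e^{-rT_{drv}/\tau},\qquad a_0=\frac{k}{1-k}.$$

*The polynomial $P_r$ defined in (11) satisfies $P_r(k,i\omega\tau)\neq0$ for every $\omega\tau>0$, and*

$$W_r=4a_0\,\Delta v\,|P_r(k,i\omega\tau)|\Big(\frac{\varepsilon}{2a_0}\Big)^{q}\big(1+O(\varepsilon)\big). \tag{2}$$

*For small $\varepsilon$, there is exactly one stable locked orbit at each interior point of the plateau, and both edges are quadratic tangencies. These statements are uniform for $\omega\tau$ bounded away from zero. Moreover,*

$$W_r\ \ge\ c(r,\omega\tau)\,\Delta v\,(E/\Delta v)^q\qquad\text{for }0<E\le\Delta v/2, \tag{3}$$

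*with $c(r,\omega\tau)>0$. If $r$ and $\omega\tau$ lie in $[1/M,M]$, then $|P_r(k,i\omega\tau)|\ge\exp(-Cq^C)$, where $C$ depends only on $M$.*

**(C)** *For fixed $\omega\tau$, fixed noninteger $r$ and small $E$, a real-analytic periodic correction to the input, of size $O(E^q)$, makes $W_r=0$.*

**(D)** *Let $r\in\{\frac23,\frac53,\frac83,\dots\}$, and add an absolute refractory period to (1). For every small $\varepsilon>0$, one can choose $\omega\tau$ (of order $\varepsilon^{-3}$) and the refractory period (near $0.44\,T_{drv}$) so that one edge of the plateau is a quartic tangency. Another such choice gives two coexisting stable orbits.*

We measure time in units of $1/\omega$, and $v-v_{eq}$ in units of $\Delta v$. Put $\sigma=1/\omega\tau$, $b=\sigma RI/\Delta v$ and $a=b/\sigma-1$. Let $g$ be the $2\pi$-periodic response of the membrane to the rhythm, so that

$$\dot v=-\sigma v+b+\dot g+\sigma g .$$

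If the rhythm is a nonconstant trigonometric polynomial, so is $g$. For (1), a shift of time gives $g=\varepsilon\cos t$. Successive spike times satisfy

$$e^{\sigma(t_{n+1}-t_n)}\big(a+g(t_{n+1})\big)=a+1+g(t_n). \tag{4}$$

We begin with (A). Write (4) as $\phi(t_{n+1})=\psi(t_n)$, where $\phi=e^{\sigma t}(a+g)$ and $\psi=\phi+e^{\sigma t}$. Positivity of the input means $\psi'>0$, so $\psi$ is a diffeomorphism onto $(0,\infty)$. The neuron fires exactly when $\max(a+g)>0$. Since $F$ may jump, we use instead

$$f=\psi^{-1}\circ\phi^*,\qquad \phi^*(t)=\max_{t'\le t}\phi(t').$$

This is a nondecreasing lift of a circle map, continuous in $t$ and in the parameters. It satisfies $f\circ F=\mathrm{id}$, and $F(t_0)\le t$ holds iff $t_0\le f(t)$. Its rotation number is therefore $-T_{ave}/T_{drv}$. Hence the firing ratio is $p/q$ iff

$$H(t)=f^q(t)-t+2\pi p$$

has a zero.

Raising $b$ strictly raises the voltage after a reset, so $f$ and $H$ increase strictly with $b$. Suppose that $H$ has a zero but is not identically zero. A small change of $b$ in a suitable direction then makes $H$ take both signs. This persists under small changes of $b$ and $g$, so $W_r$ has a positive lower bound valid for all nearby drives.

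It remains to exclude $H\equiv0$. In that case $f$ is injective, so $\phi^*$ is strictly increasing and equals $\phi$. Thus $a+g>0$ and $f$ is analytic, and the chain rule gives $f'>0$. The functions $t_n=F^n(t)$ are then real-analytic, with $t_{n+q}=t_n+2\pi p$. Multiplying (4) around the cycle gives

$$\prod_{n=0}^{q-1}\big(a+1+g(t_n)\big)=e^{2\pi p\sigma}\prod_{n=0}^{q-1}\big(a+g(t_n)\big). \tag{5}$$

We use the theorem of Ax [11]: if complex-valued analytic functions $y_1,\dots,y_l$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.

The intervals $t_{n+1}-t_n$ are real periodic functions of $t$. Modulo constants they generate a free abelian group of finite rank $m\ge0$. Choose a basis $h_1,\dots,h_m$ made of integer combinations of the intervals. Set $Z_0=e^{it}$ and $Z_j=e^{ih_j}$. Then

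$$e^{it_n}=Z_0M_n,$$

where $M_n$ is a nonzero constant times a Laurent monomial in $Z_1,\dots,Z_m$. By (4), every $e^{\sigma h_j}$ is a rational function of $Z_0,\dots,Z_m$.

The $2m+1$ functions $it$, $ih_j$, $\sigma h_j$ are independent over $\mathbb Q$ modulo constants. To see this, separate real and imaginary parts, and note that $t$ is unbounded while the $h_j$ are bounded. Together with their exponentials they generate the field

$$\mathbb C(t,h_1,\dots,h_m,Z_0,\dots,Z_m).$$

By Ax's theorem its transcendence degree is at least $2m+2$, which is the number of listed generators. So $Z_0,\dots,Z_m$ are algebraically independent, and (5) is an identity between Laurent polynomials.

Let $g_Ne^{iNt}$, with $N\ge1$, be the highest harmonic of $g$. In each product in (5), the coefficient of $Z_0^{Nq}$ is $g_N^q\prod_nM_n^N\ne0$. Hence $e^{2\pi p\sigma}=1$, which is false. This proves (A).

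For (B) we follow the locked orbits as the sinusoid is turned on. It is convenient to include from the start a refractory period $\theta\ge0$, during which $v$ is held at its reset value. Model (1) has $\theta=0$. With $d=t_{n+1}-t_n-\theta$, the firing condition is

$$b\,\frac{1-e^{-\sigma d}}{\sigma}+\varepsilon\cos t_{n+1}-\varepsilon e^{-\sigma d}\cos(t_n+\theta)=1. \tag{6}$$

This equation is analytic through $\sigma=0$. Put $T=2\pi r-\theta>0$, $\lambda=e^{2\pi ir}$ and $b_0=\sigma/(1-e^{-\sigma T})$. We make a standard Lyapunov–Schmidt reduction, seeking

$$t_n=x+2\pi rn+u_n,\qquad u_{n+q}=u_n,\qquad \sum_{n=0}^{q-1}u_n=0 .$$

The $q$ equations (6) involve $\varepsilon$ and $x$ only through $\chi=\frac\varepsilon2e^{ix}$ and $\chi'=\frac\varepsilon2e^{-ix}$, which we treat as independent complex variables. At $\chi=\chi'=0$ they are solved by $u=0$, $b=b_0$. The linearization there is

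$$(u,\delta b)\mapsto b_0e^{-\sigma T}(u_{n+1}-u_n)+\delta b/b_0,$$

which is invertible. So there is a unique nearby solution $(u,b)$, analytic in $\chi,\chi',\sigma,\theta$.

By uniqueness, shifting $n$ by one amounts to replacing $(\chi,\chi')$ by $(\lambda\chi,\lambda^{-1}\chi')$, and this leaves $b$ unchanged. For real $x$ we therefore have

$$b=B(x)=B_0+\sum_{j\ge1}\varepsilon^{jq}\,\mathrm{Re}\big(c_je^{ijqx}\big), \tag{7}$$

with $B_0$ and $c_j$ analytic in $\varepsilon^2,\sigma,\theta$. The series converges in a complex strip, so estimates on its tails may be differentiated.

When $\sigma>0$ we have $b_0>\sigma$. For small $\varepsilon$ and $b$ near $b_0$, it follows that $\dot v>0$ for $v\le1$. Thus (6) does determine the next spike, and $F$ is analytic with $\partial_tF>0$ and $\partial_bF<0$. Also $x\mapsto t_0(x)$ is a diffeomorphism. Consequently

$$F^q(t_0(x))-t_0(x)-2\pi p=U(x,b)\,\big(B(x)-b\big) \tag{8}$$

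with $U$ analytic and positive. The plateau is the range of $B$. Locked orbits correspond to solutions of $B(x)=b$ modulo $2\pi/q$. They are stable where $B'<0$ and unstable where $B'>0$.

Suppose an edge comes from an extremum of $B$ of order $2j$, unique modulo $2\pi/q$, and let $\delta$ be the distance from $b$ to that edge. The bottleneck argument of [4] applies to (8). Outside the plateau, the displacement at distance $x$ from the extremum is comparable to $\delta+x^{2j}$ and changes by a bounded factor in one step. A passage therefore takes a time comparable to $\int dx/(\delta+x^{2j})$. Inside, the stable point lies at distance comparable to $\delta^{1/2j}$, so its multiplier differs from 1 by an amount comparable to $\delta^{1-1/2j}$. On the edge, $|x|^{1-2j}$ grows linearly along nonperiodic orbits. With $\xi$ the coherence time, these three cases give

$$|T_{ave}-rT_{drv}|\asymp\delta^{1-\frac1{2j}},\qquad \xi\asymp\delta^{-1+\frac1{2j}},\qquad |t_{n+q}-t_n-2\pi p|\asymp n^{-\frac{2j}{2j-1}}. \tag{9}$$

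Thus $\beta=\nu=1-1/2j$, and $j=1$ is the classical case.

To compute $c_1$ at $\varepsilon=0$, take $\chi'=0$ and define

$$a_0=\frac{1}{e^{\sigma T}-1},\quad k=e^{-\sigma T+i\theta},\quad s=\frac i\sigma,\quad \zeta=\frac\chi{a_0},\quad w(\zeta)=iu_0,\quad z=\zeta e^{w}.$$

At $\theta=0$, these values of $a_0$ and $k$ are the ones in (B). Write $a=a_0+\alpha\zeta^q+O(\zeta^{2q})$. Equation (6) becomes

$$e^{\sigma d}\big(a+a_0z(\lambda\zeta)\big)=a+1+a_0e^{i\theta}z(\zeta).$$

Taking logarithms gives, modulo $\zeta^{q+1}$,

$$w(\lambda\zeta)-w(\zeta)=s\Big[\log\big(1+kz(\zeta)\big)-\log\big(1+z(\lambda\zeta)\big)-\frac{\alpha\zeta^q}{a_0(a_0+1)}\Big].$$

Let $[\zeta^n]$ denote the coefficient of $\zeta^n$, and put $w_n=[\zeta^n]w$. The orders $1\le n<q$ give the recursion

$$w_n=\frac{s}{\lambda^n-1}\sum_{m=1}^n\frac{(-1)^{m-1}}{m}\,(k^m-\lambda^n)\,[\zeta^{n-m}]e^{mw}. \tag{10}$$

Order $q$ gives $\alpha=a_0(a_0+1)(k-1)P_r(k,s)$, where

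$$P_r(k,s)=\sum_{m=1}^q\frac{(-1)^{m-1}}{m}\,\frac{k^m-1}{k-1}\,[\zeta^{q-m}]e^{mw}. \tag{11}$$

Regard $k$ and $s$ as independent variables in (10) and (11). By induction, $w_n$ has degree at most $n$ in each. So $P_r$ has degree at most $q-1$ in each, and its coefficients lie in $\mathbb Q(\lambda)$. For $q=1$ it equals 1, and for $q=2$ it equals $-\frac12(k+1)(s+1)$. In general its terms have competing phases, and we must show that they never cancel.

Assume $q\ge2$. We can evaluate $P_r$ on two lines. At $s=0$ all the $w_n$ in (10) vanish, so

$$P_r(k,0)=\frac{(-1)^{q-1}}q\,(1+k+\dots+k^{q-1}). \tag{12}$$

At $k=1$, (10) reads $w_n=-s[\zeta^n]\log(1+z)$. Thus $z$ agrees through order $q$ with the solution of $z=\zeta(1+z)^{-s}$. Lagrange inversion then gives

$$P_r(1,s)=[\zeta^q]\frac z{1+z}=\frac1q[z^{q-1}](1+z)^{-2-qs}=\frac{(-1)^{q-1}}{q!}\prod_{j=2}^q(qs+j). \tag{13}$$

Let $P_r^*(k,s)=\overline{P_r(\bar k,-\bar s)}$, and let $\mathcal R(k)$ be the resultant of $P_r$ and $P_r^*$ with respect to $s$. At $k=1$, both polynomials have full degree $q-1$. By (13), the roots of the first are negative and those of the second are positive. Hence $\mathcal R(1)\ne0$, and $\mathcal R$ is a nonzero polynomial with algebraic coefficients.

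For $\theta=0$ the physical values are $k_0=e^{-2\pi r\sigma}\in(0,1)$ and $s_0=i/\sigma$. Suppose that $P_r(k_0,s_0)=0$. Since $k_0$ is real and $s_0$ is imaginary, $P_r^*$ vanishes there too. So $\mathcal R(k_0)=0$, and $k_0$ is algebraic. By (12), $P_r(k_0,\cdot)$ is not the zero polynomial, so its root $s_0$ is also algebraic.

The Gelfond–Schneider theorem [12] states that $e^{s_0\log k_0}$ is transcendental whenever $k_0\ne0,1$ is algebraic and $s_0$ is algebraic and not rational. Here, however,

$$e^{s_0\log k_0}=e^{-2\pi ip/q}$$

is a root of unity. This contradiction shows that $P_r(k_0,s_0)\ne0$ at every frequency.

At $\theta=0$ we have $(a_0+1)(k-1)=-1$. The coefficient of $\chi^q$ in $a$ is therefore

$$-a_0^{1-q}P_r=-(b_0-\sigma)^{1-q}\,\sigma^{q-1}P_r(k,i/\sigma).$$

We have shown that it is nonzero for $\sigma>0$, and by (13) it has a nonzero limit as $\sigma\to0$. Summing (6) around the cycle shows that $B$ is constant when $\sigma=\theta=0$, so $(B-B_0)/\sigma$ is analytic through $\sigma=0$. The first harmonic in (7) thus dominates for small $\varepsilon$, uniformly for bounded $\sigma$. This gives (2). It also shows that $B$ has just one maximum and one minimum in each period $2\pi/q$, both nondegenerate, and no other critical points. The assertions about the stable orbit and the edges follow from (8).

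For $E\le\Delta v/2$, firing requires $RI>\Delta v-E\ge E$, so the input is positive. The firing ratio is continuous in $RI$, diverges at the onset of firing, and tends to zero as $RI\to\infty$. Every $r$ is therefore attained. The proof of (A) bounds $W_r$ below near each $E\in(0,\Delta v/2]$. Compactness, together with (2) near $E=0$, proves (3).

The same argument gives the bound on $|P_r|$. We use the following consequence of Waldschmidt's estimate [13]. Let $\Lambda=\beta_1\log\alpha_1+\beta_2\log\alpha_2\ne0$, with $\alpha_j\ne0$ and $\beta_j$ algebraic. Let $K\ge2$ bound the degrees and absolute logarithmic heights of these four numbers, and the moduli of the two logarithms. Then $|\Lambda|\ge\exp(-K^{c_0})$ for an absolute constant $c_0$.

Let $L$ stand for various quantities of the form $Cq^C$. The numbers $q/(\lambda^n-1)$, $0<n<q$, are algebraic integers whose conjugates have modulus at most $q^2$. Induction in (10) shows that $(q\,q!^2)^nw_n$ has coefficients in $\mathbb Z[\lambda]$. It also shows that, in every embedding, the moduli of the coefficients of $w_n$ sum to at most $(2q^2(2e)^q)^n$. Clear denominators in $\mathcal R$ and multiply its Galois conjugates. The result is a nonzero integer polynomial of degree at most $L$, with coefficients bounded by $e^L$.

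Put $\rho=|P_r(k_0,s_0)|$. We may assume that $\rho<e^{-L}$ for a suitably large $L$. Since $\mathcal R$ is a combination of $P_r$ and $P_r^*$ with cofactors bounded by $e^L$, our integer polynomial has modulus at most $e^L\rho$ at $k_0$. So it has a root $k_1$ within $e^L\rho^{1/L}$ of $k_0$.

By (12), the polynomial $y^{q-1}P_r(k_1,1/y)$ has leading coefficient of modulus at least $1/2q$. Its value at $1/s_0$ has modulus at most $e^L\rho^{1/L}$. After enlarging $L$, it therefore has a root $y_1$ within $e^L\rho^{1/L}$ of $1/s_0$. Both $k_1$ and $y_1$ have degree and logarithmic height at most $L$. Since $\log k_0+2\pi ir/s_0=0$, the number

$$\Lambda=\log k_1+2ry_1\cdot i\pi$$

has modulus at most $e^L\rho^{1/L}$. It is nonzero by the Gelfond–Schneider theorem, because $y_1$ is not real. Waldschmidt's estimate now gives $\rho\ge e^{-L}$, completing (B).

We turn to the examples. For (C), keep $\theta=0$ and define a new membrane response by

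$$\tilde g(t_0(x))=\varepsilon\cos t_0(x)+\frac{B(x)-B_0}{\sigma}.$$

This is analytic and periodic, and it changes the input $\dot g+\sigma g$ by $O(\varepsilon^q)$. The added term is constant along each sequence $t_n(x)=t_0(x+2\pi rn)$. Hence all these sequences solve (4), with $\tilde g$ in place of $g$, at the single value $b=B_0$. We still have $\dot v>0$ below threshold, so they are the actual spike trains. Thus $F^q(t)\equiv t+2\pi p$, and $\partial_bF<0$ gives $W_r=0$. This proves (C).

The order $E^q$ in (C) is optimal. A correction of size at most $\delta$ leaves the input between those with mean values $RI\pm\delta$. By comparison of solutions, it narrows the plateau by at most $2\delta$.

For (D), take $\lambda=e^{4\pi i/3}$. Equations (10) and (11) give

$$w_1=\frac{s(k-\lambda)}{\lambda-1},\qquad w_2=\frac{s}{\lambda^2-1}\Big[(k-\lambda^2)w_1-\frac{k^2-\lambda^2}2\Big],$$

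$$\begin{aligned}P_r&=w_2+\tfrac12w_1^2-(k+1)w_1+\tfrac13(k^2+k+1)\\&=\tfrac16(s+1)(k-\lambda)\big[2(s+1)(k-\lambda^2)-\lambda^2s(k-\lambda)\big].\end{aligned}$$

The refractory period makes $k=\lambda e^{-(\sigma+i)T}$ complex. With $s=i/\sigma$, the last bracket vanishes when

$$e^{-(\sigma+i)T}=\kappa(\sigma),\qquad \kappa(\sigma)=\frac{2-\sqrt3\,\sigma-i(\sqrt3+\sigma)}{2+\sqrt3\,\sigma+i(\sqrt3-\sigma)}. \tag{14}$$

Since $\kappa(0)=(1-4\sqrt3\,i)/7$, this holds at

$$\sigma=0,\qquad\theta=\theta_*=\frac{4\pi}3-\arccos\frac17\approx0.44\cdot2\pi .$$

We work near this point, where $k\ne1,\lambda$ and $T\ge\arccos\frac17$.

The coefficient of $\chi^3$ in $b$ is $b_0(b_0-\sigma)^{-2}(k-1)\sigma^2P_r$. So at $\varepsilon=0$, $c_1$ is a nonvanishing analytic factor times $\log\big(e^{-(\sigma+i)T}/\kappa\big)$. The real part of this logarithm is

$$-\Big(T-\frac{2\sqrt3}7\Big)\sigma+O(\sigma^2),$$

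and its imaginary part has $\theta$-derivative 1. Because $\arccos\frac17>2\sqrt3/7$, the map $(\sigma,\theta)\mapsto c_1$ is a local diffeomorphism, and it vanishes at $(0,\theta_*)$.

Next we check that $c_2\ne0$ there. At $\sigma=0$ and $\chi'=0$, redefine $\zeta=i\chi/b_0$, keeping $w=iu_0$ and $z=\zeta e^w=\sum z_n\zeta^n$. Equation (6) becomes

$$w(\lambda\zeta)-w(\zeta)=i\Big(\frac1b-T\Big)+\frac{b_0}{b}\big(kz(\zeta)-z(\lambda\zeta)\big).$$

Since $c_1=0$, we have $b=b_0+O(\zeta^6)$ and hence $z_3=0$. The normalization $\sum u_n=0$ gives $w_3=0$. For $n=1,2,4,5$ we get $w_n=\gamma_nz_n$, where $\gamma_n=(k-\lambda^n)/(\lambda^n-1)$ has period 3 in $n$. As $z_3=\gamma_1(\gamma_2+\gamma_1/2)$ and $\gamma_1\ne0$, it follows that $\gamma_2=-\gamma_1/2$. In terms of $\eta=\gamma_1\zeta$, successive substitution gives

$$w=\eta-\frac{\eta^2}2-\frac{\eta^4}3+\frac{5\eta^5}{24}+O(\eta^6),\qquad e^w=1+\eta-\frac{\eta^3}3-\frac{5\eta^4}{12}-\frac{3\eta^5}{40}+O(\eta^6).$$

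At order six, $i[\zeta^6](1/b)=(1-k)z_6=\frac3{40}(k-1)\gamma_1^5\ne0$. So $c_2\neq0$.

We must still arrange that the leak $\sigma$ is positive. At $\sigma=0$, equation (6) has the symmetry $t_n\mapsto\pi-\theta-t_{-n}$. By uniqueness, $B$ is then even in $y=3x-\frac32(\pi-\theta)$. Write (7) as

$$B=B_0+\varepsilon^3(X\cos y+Y\sin y)+\varepsilon^6(X_2\cos2y+Y_2\sin2y)+O(\varepsilon^9).$$

Then $Y=Y_2=0$ whenever $\sigma=0$. At $(\sigma,\theta,\varepsilon)=(0,\theta_*,0)$ we have $X=0$, and $X_2$ has a nonzero value $h$. For small $\varepsilon$, the pair $(X,Y)$ serves as local coordinates in place of $(\sigma,\theta)$. It follows that $Y$ is $\sigma$ times a nonvanishing function.

Set $(X,Y)=h\varepsilon^3(\hat X,\hat Y)$. One sign of $\hat Y$ corresponds to $\sigma>0$, and we choose that sign. For fixed $\hat Y\ne0$, $\sigma$ is then of order $\varepsilon^3$. The function $\Phi=(B-B_0)/(h\varepsilon^6)$ is analytic in $y,\hat X,\hat Y,\varepsilon$, and

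$$\Phi\big|_{\varepsilon=0}=\hat X\cos y+\hat Y\sin y+\cos2y. \tag{15}$$

At $(\hat X,\hat Y)=(0,\pm4)$ this equals $3-2(1\mp\sin y)^2$. It has a single global maximum, at $y=\pm\pi/2$, and that maximum is quartic. The derivatives of $(\Phi',\Phi'',\Phi''')$ there with respect to $y$, $\hat X$ and $\hat Y$ are

$$(0,0,-12),\qquad \pm(-1,0,1),\qquad \pm(0,-1,0).$$

These vectors are independent. By the implicit function theorem, $\Phi'=\Phi''=\Phi'''=0$ has a nearby solution for every small $\varepsilon$. It remains the unique global maximum, since $\Phi''''<0$ near it and $\Phi$ is strictly smaller elsewhere. The corresponding edge obeys (9) with $j=2$:

$$|T_{ave}-rT_{drv}|\asymp\delta^{3/4},\qquad\xi\asymp\delta^{-3/4},\qquad|t_{n+3}-t_n-2\pi p|\asymp n^{-4/3}. \tag{16}$$

At $(\hat X,\hat Y)=(0,\pm1)$, the function (15) crosses the level $\frac12$ transversally four times in each period. These crossings persist for small $\varepsilon$, and $B'<0$ at two of them. By (8) they give two distinct stable orbits. This proves (D).

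In conclusion, no rational plateau of the leaky IF model collapses under a positive, nonconstant input with finitely many harmonics. For a sinusoid, each plateau opens at exactly the order $E^q$, whatever the frequency. The first statement cannot be extended to all analytic inputs. Nor can the two universality classes of [4] be exhaustive once a refractory period is allowed, even for a pure sinusoid. We have not determined whether model (1) itself, with no refractory period, has a degenerate tangent edge beyond the weak-drive range of (B).

These results suggest a test in recordings from a single cell. For half-integer $r$, equation (2) reduces to

$$W_r=\frac{E^2\,\sinh(rT_{drv}/\tau)}{\Delta v\sqrt{1+\omega^2\tau^2}}\,\big(1+O(\varepsilon)\big),$$

which has no free parameter once $\tau$ and $\Delta v$ are measured. A frequency at which the leading term of some plateau's width disappeared would be incompatible with model (1) for every choice of its parameters.

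---

[1] B. W. Knight, J. Gen. Physiol. **59**, 734 (1972).

[2] J. P. Keener, F. C. Hoppensteadt and J. Rinzel, SIAM J. Appl. Math. **41**, 503 (1981).

[3] S. Coombes and P. C. Bressloff, Phys. Rev. E **60**, 2086 (1999).

[4] J. R. Engelbrecht and R. Mirollo, *Dynamical phase transitions in driven integrate-and-fire neurons*, arXiv:0710.0391.

[5] M. Herman, Publ. Math. IHÉS **49**, 5 (1979), Chapter III.

[6] R. Brette, J. Math. Biol. **48**, 38 (2004).

[7] W. Marzantowicz and J. Signerska, *On the interspike-intervals of periodically-driven integrate-and-fire models*, arXiv:1304.3276.

[8] P. Boyland, *Pinched Arnol'd tongues for families of circle maps*, arXiv:2506.02988.

[9] V. I. Arnold, Russian Math. Surveys **38**(4), 215 (1983).

[10] K. Banerjee, *On the widths of the Arnol'd tongues*, Ergodic Theory Dynam. Systems **34**, 1451 (2014).

[11] J. Ax, *On Schanuel's conjectures*, Ann. of Math. **93**, 252 (1971).

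[12] A. Baker, *Transcendental Number Theory* (Cambridge University Press, 1975), Chapter 2.

[13] M. Waldschmidt, *A lower bound for linear forms in logarithms*, Acta Arith. **37**, 257 (1980).
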